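\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Beyond the Semantics of ELB-Trees\\
Space Bounds for Deterministic Linearizable Range Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This report concerns the semantics that Bonnichsen, Karlsson and Probst derive for ELB-trees~\cite{bkp}, which are weaker than linearizability. It bounds the memory that a deterministic non-blocking data structure needs to close the difference, using arbitrary single-word instructions. The lower bounds already hold for sets of at most three keys, updated by a single thread.

The object in question is a set of integer keys from $[1;u]$, with three operations:
\begin{itemize}
\item Insert($e$) puts $e$ into the set.
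\item Remove($e_1,e_2$) takes out the smallest key in $[e_1;e_2]$, if there is one.
\item Search($e_1,e_2$) reports a key in $[e_1;e_2]$, or fails by reporting $0$.
\end{itemize}
Write $E(t)$ for the set at time $t$, and let $t$ range over the duration of a failed search. ELB-trees guarantee the statement on the left, while linearizability requires the one on the right:
\[
\forall e\in[e_1;e_2]\ \exists t.\ e\notin E(t)
\qquad\qquad
\exists t\ \forall e\in[e_1;e_2].\ e\notin E(t).
\]
The left statement is cheap. With one updater and at most $N$ keys, an unsorted array of $N$ words provides it, in the manner of an ELB-tree leaf: a key that stays in the set stays in its word, so one read-only pass finds it. This works for any number of searching threads.

ELB-trees have $u=2^{63}-1$, so a 64-bit word holds one key and one further bit. We show that the cost of the right statement depends on whether a word can hold \emph{two} keys. Consider a deterministic linearizable implementation with $S$ words of $w$ bits and $n$ searching threads, which must be correct in executions of every length.
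\begin{enumerate}
\item If it is obstruction-free, then $S\ge\min(n,u^2/4)/2^w$. If moreover its searches are read-only, then $S\ge u^2/2^{w+2}$, even for $n=1$ (Theorem~\ref{t-word}). With the keys of ELB-trees and $w=64$, read-only searching of three keys takes more than $2^{60}$ words.
\item If it is lock-free, and all state kept between operations is counted in $S$, then
\[
S>\min\left\{\frac{\sqrt n}{32w},\ \Bigl(\frac{u^2}{256\,w^2\,2^w}\Bigr)^{1/3}\right\},
\]
whatever the searches write and however long they run (Theorem~\ref{t-lf}). This is the main result. For $w\le(2-\varepsilon)\log_2u$ it gives more than $\min(\sqrt n,u^{\varepsilon/3})/32$ bits.
\item With one updater, and words that hold a key and a further bit, both bounds of item~1 are attained up to a constant factor and an additive $O(N)$. When $w\ge2\log_2u$, a lock-free implementation needs only $O(N)$ words for any $n$ (Theorems~\ref{t-gap} and~\ref{t-flag}). The factor $2$ in item~2 is therefore sharp.
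\end{enumerate}

The closest earlier work is by Wei~\cite{wei} and Wei and Yavari~\cite{wy}. They show that an obstruction-free $m$-valued regular register with a reader that never writes needs $(m-1)/(b-1)$ single-writer $b$-valued registers. Applied to the $u+1$ results of a search, which fit in a word, this gives nothing. Section~3 takes from them the idea of pausing a reader so that some word loses a value, and shows that range search allows this about $u^2/4$ times. For readers that write, their bound grows with $n$ because each such reader owns a register. That argument is unavailable when words are shared.

Berger, Keidar and Spiegelman~\cite{bks} also pause readers and exclude values. They allow read-modify-write instructions, but assume wait-freedom and that a reader must collect several stored blocks belonging to one value. Aghazadeh and Woelfel~\cite{aw} prove lower bounds for ABA detection from registers, and for wait-free ABA detection from conditional instructions such as CAS. Theorem~\ref{t-lf} requires only lock-freedom, and restricts neither the single-word instructions nor the encoding. Its proof also gives a bound for large registers (Theorem~\ref{t-reg}), for which we know no earlier result of this generality. The counting in Lemma~\ref{l-shrink} is adapted from Stoeckl's streaming lower bound for finding a missing item~\cite{sto}, which builds on~\cite{cgs}.

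Section~2 fixes the model, and Section~3 proves item~1. Section~4 proves item~2 by pausing searches until no state of the memory remains reachable. It rests on two subproofs:
\begin{enumerate}
\item Lock-freedom lets a small, fixed group of threads reproduce what most other threads see in some failing search.
\item Such a thread can be paused so that a memory state of our choice never occurs again while the group is idle.
\end{enumerate}
Section~5 gives the constructions. Section~6 collects the bounds and states what is left open.

\section{Definitions}

This section describes the machine, then the correctness condition, and finally the ranges used in the lower bounds.

Let $u\ge3$. The set is initially empty and never holds more than $N$ keys, where $N\ge3$. One thread, the \emph{updater}, inserts and removes. There are $n$ further threads, the \emph{searchers}. Lower bounds for this setting also hold when more threads may update.

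The shared memory has $S$ words of $w$ bits. Threads are deterministic and asynchronous, and may run different programs. In one \emph{step} a thread chooses a word and a function, atomically applies the function to the word, and learns the old value. This covers reads, writes, CAS, swap and fetch-and-add. A thread without a pending operation is \emph{idle}. We use the following terms:
\begin{description}
\item[Memory state] the contents of all words. There are $2^B$ memory states, where $B=Sw$.
\item[Mark] a pair of a word and a value. There are $M=S2^w$ marks, and a memory state contains $S$ of them. A step \emph{finds} the mark formed by the word it accesses and the old value.
\item[Configuration] the memory state, the local states of all threads, and the set produced by the updates invoked so far.
\item[Obstruction-free] from any reachable configuration, an operation that runs alone returns.
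\item[Lock-free] in every infinite execution, infinitely many operations return. This implies obstruction-freedom.
\end{description}

Let $E^i$ be the set produced by the first $i$ updates. If $i_1$ updates have returned when a search is invoked, and $i_2$ have been invoked when it returns, then $E^{i_1},\dots,E^{i_2}$ are \emph{current} for that search. An implementation is \emph{exact} if:
\begin{description}
\item[(X1)] a nonzero result of a search lies in its range and in some current set;
\item[(X2)] if a search returns $0$, some current set is disjoint from its range.
\end{description}
Every linearizable implementation is exact.

Let $c=\lceil u/2\rceil$. The number of ranges that contain $c$ is
\[
L=c(u+1-c)=\lfloor(u+1)^2/4\rfloor\ge u^2/4 .
\]
We name these ranges, and some sets of at most three keys:
\begin{description}
\item[$I_1,\dots,I_L$] the ranges containing $c$, in order of non-increasing length.
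\item[$G_j$] the keys adjacent to $I_j=[a;b]$, that is $\{a-1,b+1\}\cap[1;u]$.
\item[$F_j$] for $0\le j\le L$, the family consisting of $\{c\}$ and, for every $i>j$, the set $G_i$ and all sets $X\cup\{c\}$ with $X\subseteq G_i$.
\end{description}
Thus $F_0\supseteq F_1\supseteq\dots\supseteq F_L$. For a set $P$ of searchers, $P-p$ and $P+p$ denote $P\setminus\{p\}$ and $P\cup\{p\}$.

\section{Word size proof}

This section proves that the number of marks is at least $\min(n,L)$. Fix an exact, obstruction-free implementation. Its threads may keep any amount of private state, also between operations.

\begin{lemma}\label{l-ladder}
The families $F_j$ have the following properties.
\begin{enumerate}
\item[(a)] For $j\ge0$, the updater can change any set of $F_j$ into $\{c\}$ through sets of $F_j$.
\item[(b)] For $j\ge1$, the updater can change $\{c\}$ into $G_j$ through sets of $F_{j-1}$. A search of $I_j$ whose only current set is $G_j$ can only return $0$.
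\item[(c)] For $j\ge1$, a search of $I_j$ whose current sets all lie in $F_j$ cannot return $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), insert $c$ if it is absent, and then remove the other keys. For (b), insert the keys of $G_j$ and then remove $c$. The result of the search follows from (X1), as $G_j\cap I_j=\emptyset$.

For (c), by (X2) it suffices that every set of $F_j$ meets $I_j$. This is clear for sets containing $c$. Consider $G_i$ with $i>j$. The range $I_j$ differs from $I_i$ and is at least as long, so it has a key outside $I_i$. It also contains $c\in I_i$. Hence it contains a key adjacent to $I_i$.
\end{proof}

We next record which marks the threads in a set $P$ can still produce. Let:
\begin{description}
\item[$P$-ready] describe a reachable configuration in which the set is $\{c\}$, and the updater and all of $P$ are idle. Other searchers may have pending searches.
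\item[$(P,j)$-run] mean a finite execution from a $P$-ready configuration, in which only the updater and members of $P$ act, and every update invoked produces a set of $F_j$.
\item[$H(C,P,j)$] be the set of marks that occur in memory at some point of some $(P,j)$-run from $C$. It includes the $S$ marks of $C$.
\item[Failing view] of $p$ for $I_j$ mean a finite sequence of marks such that a search of $I_j$ by $p$ returns $0$ when its successive steps find these marks. The search starts from the idle state of $p$ in the configuration under discussion.
\end{description}

\begin{lemma}\label{l-mono}
Let $P'\subseteq P$ and $j'\ge j$. If a $(P,j)$-run leads from $C$ to a $P'$-ready configuration $C'$, then appending any $(P',j')$-run from $C'$ gives a $(P,j)$-run. In particular $H(C',P',j')\subseteq H(C,P,j)$.
\end{lemma}
\begin{proof}
The appended run uses only searchers in $P$, and $F_{j'}\subseteq F_j$.
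\end{proof}

\begin{lemma}\label{l-trap}
Let $C$ be $P$-ready, let $p\in P$, and let $x_1,\dots,x_k$ be a failing view of $p$ for $I_j$. Some $(P,j)$-run leads from $C$ to a $(P-p)$-ready configuration $C'$ such that $x_i\notin H(C',P-p,j)$ for some $i$.
\end{lemma}
\begin{proof}
Let $p$ invoke a search of $I_j$. The configuration is now $(P-p)$-ready. Suppose inductively that the steps of $p$ have found $x_1,\dots,x_{i-1}$, and that the present configuration $C'$ is $(P-p)$-ready. If $x_i\notin H(C',P-p,j)$, we are done.

Otherwise perform a $(P-p,j)$-run that ends with $x_i$ in memory, and let $p$ take one step, which finds $x_i$. Run the pending operations of the updater and of $P-p$ to completion, one at a time. Then restore the set $\{c\}$ through sets of $F_j$ (Lemma~\ref{l-ladder}a). The configuration is again $(P-p)$-ready.

If this continues through $i=k$, then $p$ returns $0$ although all its current sets lie in $F_j$. This contradicts Lemma~\ref{l-ladder}c.
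\end{proof}

\begin{theorem}\label{t-word}
Every exact, obstruction-free implementation satisfies
\[
S(2^w-1)\ge\min(n,L).
\]
If some searcher never changes the shared memory, then $S(2^w-1)\ge L$.
\end{theorem}
\begin{proof}
Number the searchers, and let $P_j=\{j+1,\dots,n\}$. For $0\le j\le\min(n,L)$ we construct a $P_j$-ready configuration $C_j$, and write $H_j=H(C_j,P_j,j)$. The configuration $C_0$ is obtained by inserting $c$.

From $C_{j-1}$, the updater could change the set to $G_j$, after which searcher $j$ could search $I_j$ alone. By Lemma~\ref{l-ladder}b this is a $(P_{j-1},j-1)$-run, and the search returns $0$. So searcher $j$ has a failing view for $I_j$ with all marks in $H_{j-1}$. Apply Lemma~\ref{l-trap} to this view at $C_{j-1}$, and call the result $C_j$. Then $H_j$ lacks a mark of the view, and $H_j\subseteq H_{j-1}$ (Lemma~\ref{l-mono}). The sets $H_j$ thus decrease strictly, and their sizes lie between $S$ and $S2^w$. This proves the first claim.

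If some searcher never changes the memory, replace it by $L$ copies of itself. Deleting all copies but any one from an execution leaves an execution of the original implementation. The enlarged system is therefore exact and obstruction-free, and the first claim applies with $n\ge L$.
\end{proof}

For $u=2^{63}-1$ we have $L=2^{124}$, which gives the $2^{60}$ words of the introduction. When searches may write, however, Theorem~\ref{t-word} says nothing until $n$ exceeds $2^w$. Section~5 shows that this is unavoidable for obstruction-free implementations. The next section treats lock-free ones.

\section{Lock-freedom}

This section proves that the memory of a lock-free implementation grows polynomially with the number of searchers, up to a limit set by $u$ and $w$.

We now require that all state kept between operations lies in the $S$ words, so each thread has a single idle state. A thread still knows its own name, and has unlimited private memory during an operation. An implementation with persistent private variables is covered by moving them into shared words and counting those words.

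Call a memory state $\sigma$ \emph{$P$-ready} if it belongs to some $P$-ready configuration. The $(P,j)$-runs from such a configuration now depend only on $\sigma$, so we write $H(\sigma,P,j)$. Failing views no longer depend on a configuration.

Fix an exact, lock-free implementation, and assume for a contradiction that
\begin{equation}\label{e-assume}
n\ge1024B^2\qquad\text{and}\qquad L\ge64B^2M .
\end{equation}
Let $K=4B^2$ and $D=16M$, so that $KD\le L$. For $1\le t\le K$, \emph{block} $t$ consists of the indices $j$ with $(t-1)D<j\le tD$.

Let $Z$ be a set of searchers and let $p\notin Z$. We say that $Z$ \emph{imitates} $p$ at $(\sigma,t)$ if one of the following holds:
\begin{itemize}
\item $\sigma$ is not $(Z+p)$-ready; or
\item $\sigma$ is $(Z+p)$-ready, and for some $j$ in block $t$, the searcher $p$ has a failing view for $I_j$ with all marks in $H(\sigma,Z,j)$.
\end{itemize}
If $Z$ imitates $p$, then so does every $Z'\supseteq Z$ with $p\notin Z'$. Indeed, a $(Z'+p)$-ready state $\sigma$ is $(Z+p)$-ready, and $H(\sigma,Z,j)\subseteq H(\sigma,Z',j)$.

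A searcher can resist imitation by failing only after it has seen a mark that nobody else can produce, such as its own name. The first lemma shows that if many searchers do so, they can be made to obstruct each other forever.

\begin{lemma}\label{l-most}
For every $(\sigma,t)$ and every set $T$ of $16B$ searchers, at most $2B$ members $p$ of $T$ are not imitated by $T-p$ at $(\sigma,t)$.
\end{lemma}
\begin{proof}
We may assume that $\sigma$ is $T$-ready. For each $p\in T$ the sets $H(\sigma,T-p,j)$ decrease with $j$, so the equality
\begin{equation}\label{e-stable}
H(\sigma,T-p,j-1)=H(\sigma,T-p,j)
\end{equation}
fails for at most $M$ indices $j$. It thus fails for at most $16BM=BD$ pairs $(p,j)$. Fix an index $j$ in block $t$ at which it fails for at most $B$ searchers.

If the lemma is false, there is a set $Q_0\subseteq T$ of $B+1$ searchers $p$ that satisfy \eqref{e-stable} and are not imitated by $T-p$. For $p\in Q_0$, write $H_p$ for the set in \eqref{e-stable}.

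For each nonempty $Q\subseteq Q_0$ we build an execution from a $T$-ready configuration with memory state $\sigma$. The updater changes the set to $G_j$ as in Lemma~\ref{l-ladder}b, and then stays idle. Every member of $Q$ invokes a search of $I_j$. Then, as long as there is a $p\in Q$ whose next step would find a mark of $H_p$, one such $p$ takes a step.

None of these searches returns. If that of $p$ did, it would return $0$ (Lemma~\ref{l-ladder}b) after finding only marks of $H_p=H(\sigma,T-p,j)$, and $T-p$ would imitate $p$. By lock-freedom the execution is therefore finite. Let $\rho_Q$ be its last memory state.

If $p\in Q$, then $\rho_Q$ contains a mark outside $H_p$, namely the one that $p$ would find next. If $p\in Q_0\setminus Q$, then the whole execution is a $(T-p,j-1)$-run, so all marks of $\rho_Q$ lie in $H_p$. Hence
\[
Q=\{p\in Q_0\mid \rho_Q\text{ contains a mark outside }H_p\}.
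\]
The $2^{B+1}-1$ states $\rho_Q$ are thus distinct, but there are only $2^B$ memory states.
\end{proof}

A standard sampling argument turns this into one group of imitators that serves for all states and blocks.

\begin{lemma}\label{l-group}
There is a set $Z$ of at most $112B^2$ searchers such that, for every $(\sigma,t)$, at most $3n/8$ searchers outside $Z$ are not imitated by $Z$ at $(\sigma,t)$.
\end{lemma}
\begin{proof}
Let $Z$ be the union of $7B$ independent, uniformly random sets of $16B-1$ searchers.

Fix $(\sigma,t)$. Let $\beta(p)$ be the probability that a uniformly random set of $16B-1$ searchers other than $p$ does not imitate $p$. Choosing $p$ uniformly and then such a set is the same as choosing a uniform set $T$ of size $16B$, and splitting off a uniform member $p$. The average of $\beta$ is therefore at most $1/8$ (Lemma~\ref{l-most}). So at most $n/4$ searchers have $\beta(p)>1/2$.

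Call $p$ \emph{unlucky} if $\beta(p)\le1/2$, $p\notin Z$, and $Z$ does not imitate $p$. This requires each of the $7B$ sets to avoid $p$ and not to imitate it, which has probability at most $2^{-7B}$. By Markov's inequality, the probability that more than $n/8$ searchers are unlucky is at most $8\cdot2^{-7B}$.

There are $2^BK$ pairs $(\sigma,t)$, and $2^BK\cdot8\cdot2^{-7B}=32B^2/64^B<1$. So some outcome $Z$ has at most $n/8$ unlucky searchers for every pair.
\end{proof}

Fix this $Z$. We will retire searchers outside $Z$ one at a time, possibly in the middle of a search, and spend one block on each. Let:
\begin{description}
\item[Position] mean a pair $(\tau,P)$, where $Z\subseteq P$, the memory state $\tau$ is $P$-ready, and the \emph{depth} $t=n-|P|$ is at most $K$.
\item[$R(\tau,P)$] be the set of memory states of the $Z$-ready configurations in which a $(P,tD)$-run from $\tau$ can end.
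\item[Move] of $p\in P\setminus Z$, at depth $t<K$, mean a $(P,tD)$-run from $\tau$ that ends in a $(P-p)$-ready configuration. If its last memory state is $\tau'$, the move leads to the position $(\tau',P-p)$.
\end{description}
The empty run shows that $\tau\in R(\tau,P)$, so $R$ is never empty. A move never adds a state to $R$ (Lemma~\ref{l-mono}).

\begin{lemma}\label{l-kill}
Let $(\tau,P)$ be a position of depth $t<K$, and let $\sigma$ be any memory state. At least $n/2$ searchers $p$ have a move to a position $(\tau',P-p)$ with $\sigma\notin R(\tau',P-p)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l-group} and \eqref{e-assume}, the number of searchers in $P\setminus Z$ that $Z$ imitates at $(\sigma,t+1)$ is at least
\[
n-K-|Z|-3n/8\ \ge\ 5n/8-116B^2\ \ge\ n/2 .
\]
Let $p$ be one of them.

Suppose that $\sigma$ is not $(Z+p)$-ready, and use the empty run as the move. Every run that defines $R(\tau,P-p)$ can be started in a $P$-ready configuration, and $p$ then stays idle. If such a run ended in a $Z$-ready configuration with memory state $\sigma$, then $\sigma$ would be $(Z+p)$-ready. So $\sigma\notin R(\tau,P-p)$.

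Otherwise there is an index $j$ with $tD<j\le(t+1)D$, and a failing view of $p$ for $I_j$ with all marks in $H(\sigma,Z,j)$. Apply Lemma~\ref{l-trap} to this view, starting from $\tau$. The resulting $(P,j)$-run is a move, since $j>tD$. It ends in a state $\tau'$ with
\[
H(\sigma,Z,j)\not\subseteq H(\tau',P-p,j).
\]
If $\sigma\in R(\tau',P-p)$, then some $(P-p,(t+1)D)$-run leads from $\tau'$ to a $Z$-ready configuration with memory state $\sigma$. That run is also a $(P-p,j)$-run, and $Z\subseteq P-p$. Lemma~\ref{l-mono} then gives the inclusion just excluded.
\end{proof}

A move is only known to delete one state from $R$. But the memory is too small to record which states were deleted by $B$ moves, so many more must be lost with them.

\begin{lemma}\label{l-shrink}
Let $(\tau,P)$ be a position of depth at most $K-B$, and let $r=|R(\tau,P)|$. Some sequence of $B$ moves leads to a position with $|R|\le4r/5$.
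\end{lemma}
\begin{proof}
Suppose not. Any shorter sequence extends to $B$ moves, so $|R|>4r/5$ after every sequence of at most $B$ moves.

For each position, each $\sigma$, and each searcher $p$ provided by Lemma~\ref{l-kill}, fix one move as in that lemma. Form a \emph{script} $(\sigma_1,p_1,\dots,\sigma_B,p_B)$ by starting at $(\tau,P)$ and repeating the following $B$ times: choose $\sigma_i$ in the set $R$ of the present position, choose a searcher $p_i$ provided for $\sigma_i$, and make the fixed move. The number of scripts is greater than
\[
\Bigl(\frac{4r}5\cdot\frac n2\Bigr)^B=\Bigl(\frac{2rn}5\Bigr)^B .
\]

Now group the scripts by $(p_1,\dots,p_B)$ and the last memory state $\tau'$. There are at most $n^B2^B$ groups. All scripts of a group end in the same position $(\tau',P')$, where $P'=P\setminus\{p_1,\dots,p_B\}$. Each of their states $\sigma_i$ lies in $R(\tau,P)\setminus R(\tau',P')$, and this set has fewer than $r/5$ elements. So the number of scripts is less than $n^B2^B(r/5)^B=(2rn/5)^B$, a contradiction.
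\end{proof}

\begin{theorem}\label{t-lf}
Every exact, lock-free implementation whose threads keep no private state between operations satisfies
\[
S>\min\left\{\frac{\sqrt n}{32w},\ \Bigl(\frac{u^2}{256\,w^2\,2^w}\Bigr)^{1/3}\right\}.
\]
\end{theorem}
\begin{proof}
Assume \eqref{e-assume}. Inserting $c$ into the initial configuration gives a position of depth $0$, with $|R|\le2^B$. Applying Lemma~\ref{l-shrink} $4B$ times leads to a position of depth $K$ with $|R|\le2^B(4/5)^{4B}<1$. But $R$ is never empty.

So \eqref{e-assume} is false. Either $n<1024S^2w^2$, or $u^2/4\le L<64S^3w^22^w$.
\end{proof}

The proofs use the specification of the object only through Lemma~\ref{l-ladder}. They therefore apply to a regular register, in which one thread writes and each read must return a current value.

\begin{theorem}\label{t-reg}
Consider a lock-free $m$-valued regular register with $n$ readers on the machine of Section~2, where $m\ge2$. If threads keep no private state between operations, then
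\[
S>\min\left\{\frac{\sqrt n}{32w},\ \Bigl(\frac{m-1}{64\,w^2\,2^w}\Bigr)^{1/3}\right\}.
\]
\end{theorem}
\begin{proof}
Let the values be $0,\dots,m-1$, and let $L=m-1$. Replace the set $\{c\}$ by the value $0$, the set $G_j$ by the value $j$, and $F_j$ by $\{0\}\cup\{j+1,\dots,L\}$. Replace a search of $I_j$ by a read, and its failure by the result $j$. Lemma~\ref{l-ladder} holds, with a single write for each change, and the rest of the proof is the same.
\end{proof}

For $m=2^{2w}$ and $n\le2^{2w/3}$, this says that reading two words consistently takes $\Omega(\sqrt n)$ bits in this model.

\section{Constructions}

This section gives linearizable implementations for one updater and $n$ searchers, in which no thread keeps private state between operations. They are meant to match the space bounds, and we do not optimize their running time. Let $V=u+1$ and $A=2^{w-1}$. We assume $A\ge V$, so that a word holds a key and one further bit.

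A \emph{pair} is $(a,b)$ with $0\le a<b\le V$. The \emph{gaps} of a set $E$ are the pairs of consecutive elements of $E\cup\{0,V\}$. The first construction stores each gap in a single word, so that one read proves a range empty. Consecutive keys serve as proofs of absence in the same way in certificate revocation trees~\cite{koc}. When a pair does not fit in a word, the address of the word supplies the missing bits.

The \emph{load} of a class of pairs is the largest number of gaps that a set of at most $N$ keys has in that class.

\begin{lemma}\label{l-classes}
The pairs can be partitioned into classes of at most $A$ pairs each, such that the sum of $\mathrm{load}+1$ over all classes is at most $9N+2+24V^2/A$.
\end{lemma}
\begin{proof}
Let $\ell_0$ be the largest power of two with $\ell_0\le A/V$. At most $V\ell_0\le A$ pairs have $b-a<\ell_0$. They form one class, which contributes at most $N+2$.

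For each power of two $\ell$ with $\ell_0\le\ell\le V$, let $d=\lfloor A/\ell\rfloor\ge A/(2\ell)$. Classify the pairs with $\ell\le b-a<2\ell$ by $\lfloor a/d\rfloor$. Each class has at most $d\ell\le A$ pairs. There are at most $2V\ell/A+1\le4V\ell/A$ classes, because $\ell>A/(2V)$. The left ends of the gaps of a set in one class are at least $\ell$ apart, so the load is at most $\min(N,A/\ell^2)+1$.

Splitting the sum at $\ell=\sqrt{A/N}$ into two geometric series gives $\sum_\ell\min(N\ell,A/\ell)\le4\sqrt{NA}$. These classes therefore contribute at most
\[
\frac{4V}A\sum_\ell\bigl(\min(N\ell,A/\ell)+2\ell\bigr)
\le16V\sqrt{N/A}+\frac{16V^2}A\le8N+\frac{24V^2}A .\qedhere
\]
\end{proof}

\begin{theorem}\label{t-gap}
If $2^w\ge2(u+1)$, there is a lock-free linearizable implementation for one updater and any number of read-only searchers that uses $O(N+u^2/2^w)$ words.
\end{theorem}
\begin{proof}
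There are $N$ \emph{key words}, each empty or holding a key. Each class of Lemma~\ref{l-classes} has $\mathrm{load}+1$ further words. Each of these is empty, holds a key, or holds a pair of the class, which takes at most $V+A\le2^w$ values. Between updates, each key of the set is in one key word, each gap is in one word of its class, and all other words are empty. Initially only $(0,V)$ is stored.

Search($e_1,e_2$) reads all words cyclically. It returns any key of $[e_1;e_2]$ that it reads. It returns $0$ on reading a pair $(a,b)$ with $a<e_1$ and $e_2<b$.

An update first reads the key words, and returns if it has nothing to change. To insert $e$ into the gap $(a,b)$, it does the following:
\begin{enumerate}
\item Write $(a,e)$ and $(e,b)$ into empty words of their classes.
\item Overwrite $(a,b)$ with $e$. The insertion takes effect here.
\item Write $e$ into an empty key word, and then empty the word of step~2.
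\end{enumerate}
To remove $e$, with adjacent gaps $(a,e)$ and $(e,b)$, it does the following:
\begin{enumerate}
\item Write $e$ into an empty word of the class of $(a,b)$, and then empty the key word holding $e$.
\item Overwrite the remaining copy of $e$ with $(a,b)$. The removal takes effect here.
\item Empty the words holding $(a,e)$ and $(e,b)$.
\end{enumerate}
The empty words exist, because during an update all occupied class words but one hold distinct gaps of the larger of the two sets.

Every write preserves two invariants. First, each stored key is in the set, and no key of the set lies strictly between the ends of a stored pair. So a search can be linearized at its last read. Second, every key and every gap of the set is stored. So a search returns within any full pass during which nothing is written. Updates take a bounded number of steps, and lock-freedom follows.
\end{proof}

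The second construction is the familiar combination of two buffers and handshake flags, in the style of Peterson~\cite{pet}. We include it for comparison with the lower bounds.

\begin{theorem}\label{t-flag}
If $2^w\ge2(u+1)$, there are linearizable implementations for one updater and $n$ searchers that are
\begin{itemize}
\item lock-free, with $2N+1+\lceil n/w\rceil$ words; and
\item obstruction-free, with $2N+1+\lceil n/(2^w-1)\rceil$ words.
\end{itemize}
\end{theorem}
\begin{proof}
Keep two arrays of $N$ words, a word that selects one of them, and a flag for each searcher. In the first version a flag is a bit, which its owner raises by fetch-and-or. In the second, up to $2^w-1$ searchers share a word, and a flag is raised while that word holds the nonzero code of its owner. In both versions only the owner raises a flag.

An update writes the new set into the unselected array, takes effect by switching the selector, and then zeroes all flag words. A search raises its flag, reads the selector, and reads the selected array. It answers from this array if its flag is still raised, and restarts otherwise.

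The array is not written again until the selector has been switched and all flag words have been zeroed. A search that answers has therefore read the set as it was when it read the selector, and is linearized there. Updates take a bounded number of steps, and a search that runs alone restarts at most once. In the first version only the updater lowers flags, which gives lock-freedom.
\end{proof}

\section{Conclusion}

This report has bounded the space needed to strengthen the failed searches of ELB-trees to linearizable ones. To summarize, let $3\le N\le\sqrt u$ and $2(u+1)\le2^w\le u^3$. When no update is pending, a searcher running alone can determine the set from the memory. Hence $2^{Sw}\ge\binom uN\ge u^{N/2}$, and $S\ge N/6$. For deterministic implementations with one updater, counting all state kept between operations, the optimal number of words is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
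\begin{tabular}{ll}
ELB semantics, lock-free & $\Theta(N)$\\
Linearizable, obstruction-free & $\Theta\bigl(N+\min(n,u^2)/2^w\bigr)$\\
Linearizable, lock-free, read-only search & $\Theta\bigl(N+u^2/2^w\bigr)$\\
Linearizable, lock-free & $\Omega\Bigl(N+\min\bigl(\frac{\sqrt n}{w},(\frac{u^2}{w^22^w})^{1/3}\bigr)\Bigr)$\\
 & $O\Bigl(N+\min\bigl(\frac nw,\frac{u^2}{2^w}\bigr)\Bigr)$
\end{tabular}
\end{center}

For example, take three keys, words of one key and one bit, and $n\le u^{2/3}$. Constantly many words suffice for a lock-free set with the semantics of ELB-trees, and also for an obstruction-free linearizable set. A set that is both lock-free and linearizable needs $\Omega(\sqrt n/\log u)$ words.

The lower bounds use very long executions, so they do not exclude version counters that are assumed never to wrap around. The general lock-free bounds do not match: in the example above, the true cost lies between $\Omega(\sqrt n)$ and $O(n+\log u)$ bits. We also leave open whether the upper bounds can be attained with many concurrent updaters.

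\begin{thebibliography}{9}

\bibitem{aw} Z.~Aghazadeh and P.~Woelfel. On the time and space complexity of ABA prevention and detection. PODC 2015. arXiv:1507.02722.

\bibitem{bks} A.~Berger, I.~Keidar and A.~Spiegelman. Integrated bounds for disintegrated storage. DISC 2018. arXiv:1805.06265.

\bibitem{bkp} L.~F.~Bonnichsen, S.~Karlsson and C.~W.~Probst. ELB-trees: an efficient and lock-free B-tree derivative. Technical report, arXiv, August 2013.

\bibitem{cgs} A.~Chakrabarti, P.~Ghosh and M.~Stoeckl. Adversarially robust coloring for graph streams. ITCS 2022.

\bibitem{koc} P.~C.~Kocher. On certificate revocation and validation. Financial Cryptography 1998.

\bibitem{pet} G.~L.~Peterson. Concurrent reading while writing. ACM Transactions on Programming Languages and Systems 5(1):46--55, 1983.

\bibitem{sto} M.~Stoeckl. Streaming algorithms for the missing item finding problem. SODA 2023. arXiv:2211.05170.

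\bibitem{wei} Y.~Wei. Space complexity of implementing large shared registers. arXiv:1808.00481, 2018.

\bibitem{wy} Y.~Wei and Y.~Yavari. Upper and lower bounds on the space complexity of multi-word single-writer registers. arXiv:2608.19167, 2026.

\end{thebibliography}

\end{document}
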